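\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{Bearing-Only Tracking of Unknown Affine Maneuvers Without Excitation or Communication: The Minimum Number of Leaders for Local Stability of Generic Formations Is $d+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies whether a formation in $\R^d$, $d\ge2$, can entrap a target under unknown rotations, scalings and shears when the followers measure only bearings and their rates, do not communicate, and cannot rely on persistent excitation. The nominal configuration is generic and the followers are double integrators with bounded uncertainties. The maneuvers are uniformly nonsingular, with bounded size, velocity and acceleration. With $d+1$ leaders, no causal law on any graph makes all resting formations attractive equilibria, even if relative velocities are measured. With $d+2$ leaders and a suitable graph, a memoryless law tracks all such affine maneuvers, and also projective ones, locally, exponentially and without collisions. The law works on every directed graph satisfying a rank condition on cross-ratios. This condition is necessary and sufficient for the problem to be solvable for the given leader set and all its enlargements. It holds whenever each follower has $9d+2$ disjoint paths to the leaders, while $\max(7,d+3)$ paths are not always enough. Finally, if each follower sees $d+4$ predecessors and knows its own velocity, affine maneuvers are tracked globally in finite time, although without a guarantee against collisions.
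\end{abstract}

\section{Introduction}
A team that surrounds a moving target must turn, shrink and deform as its environment changes. Affine formation control \cite{lin,zhao} provides these maneuvers economically: $d+1$ leaders choose an affine image of a nominal configuration, and the followers reach it without being told what it is. For generic configurations, the directed graphs that allow this are exactly the $(d+1)$-rooted ones \cite{lin}. The method needs relative positions, however, and a passive sensor returns only directions.

Bearing-only laws built on bearing rigidity \cite{zz} prescribe constant bearings, which permits translations and scalings. A recent result of this kind is that of Song, Liu and Feng \cite{song}, who obtain global practical tracking of unknown planar translations from bearings, bearing rates and each follower's own velocity. Prescribing angles \cite{chen} also permits rotations. A shear preserves neither bearings nor angles.

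Richer maneuvers have been obtained with more information. The laws in \cite{tang,bouazza} use persistently exciting bearings. Li et al.\ \cite{li} track affine maneuvers by exchanging position estimates in a common frame. The starting point of the present paper is the work of Su, Yang, Zhu, Chen and Yu \cite{su}. They estimate distances from bearings and communicated velocities and feed the estimates to a stress matrix controller. Their analysis is planar, and it requires the leaders to keep the relative velocity on every edge turning, which rules out straight flight and stopping. They identify the obstacle: a stress relates displacements and has no evident counterpart for bearings.

We ask when unknown affine maneuvers can be followed with neither excitation nor communication. The counterpart of a stress turns out to be a cross-ratio of the lines of sight at one agent. Cross-ratios are preserved by all projective maps, and this determines both what is possible and what is not. For generic configurations and the maneuvers of Definition \ref{def:man}, we prove the following.
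\textbf{i)} Under a rank condition called anchoring, a bounded memoryless law using bearings and their rates achieves local exponential tracking despite the uncertainties (Theorem \ref{thm:track}). It needs no velocity measurement and no common frame. Anchoring is also necessary, even for laws with memory and relative velocities, if the problem is to remain solvable when followers are promoted to leaders (Theorem \ref{thm:nec}).
\textbf{ii)} The least number of leaders for which the local problem is solvable on some graph is $d+2$, for every team of at least $d+4$ agents (Theorem \ref{thm:nec} and Proposition \ref{prop:min}).
\textbf{iii)} The number of disjoint paths to the leaders that guarantees local solvability lies between $\max(8,d+4)$ and $9d+2$, whatever the size of the team (Theorem \ref{thm:conn} and Proposition \ref{prop:low}).
\textbf{iv)} If each follower sees $d+4$ predecessors and measures its own velocity, point agents track affine maneuvers exactly after a finite time, from every initial state (Theorem \ref{thm:glob}).

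Several tools are borrowed. The estimator is linear camera resection \cite{hz}, whose critical curves are classical \cite{buchanan}. Imposing a rank condition on every subset of followers is in the spirit of persistence \cite{hendrickx}. The controllers use Utkin's hierarchy of sliding modes \cite{utkin} and a vector form of the twisting algorithm \cite{levant}. The connectivity theorem is of Lov\'asz--Yemini type \cite{ly}, and its proof adapts Vill\'anyi's random ordering method \cite{villanyi} to directed constraints.

\textit{Notations:} For $x\in\R^d$, $\tilde x=[x^\T,1]^\T$. For points $x_i$, $x_{ij}=x_j-x_i$. The set $\sgn(z)$ is $\{z/\|z\|\}$ if $z\ne0$ and the closed unit ball if $z=0$. Points are \emph{generic} if their coordinates are algebraically independent over $\mathbb Q$. Products $ab$ and powers $a^2$ of column vectors are entrywise. For $a,b\in\R^2$, $a\wedge b=a_1b_2-a_2b_1$.

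\section{Problem Formulation}
The agents $\V=\{1,\dots,n\}$ are split into leaders $\V_l$ and followers $\V_f$. Each leader stays on its desired trajectory $p_i^*(t)$. The followers obey
\begin{equation}\label{eq:dyn}
\dot p_i=v_i,\qquad \dot v_i=u_i+\Delta_i(t),\qquad \|\Delta_i(t)\|\le\bar\Delta,
\end{equation}
with $\Delta_i$ measurable. A directed graph $\mathcal G$ gives each follower $i$ a set $\N_i\subseteq\V\setminus\{i\}$ of neighbors. We say that $i$ \emph{sees} $j\in\N_i$: it measures $\varphi_{ij}=p_{ij}/\|p_{ij}\|$ and $\dot\varphi_{ij}$. Both quantities are also used in \cite{su}.

\begin{assumption}
Throughout, $d\ge2$, $n\ge d+2$, and the nominal configuration $r_1,\dots,r_n\in\R^d$ is generic.
\end{assumption}

\begin{definition}[Maneuver]\label{def:man}
Let $\kappa\ge1$. A \emph{$\kappa$-maneuver} is a desired motion
\[
p_i^*(t)=h_t(r_i),\qquad h_t(x)=b(t)+\frac{A(t)x}{1+\gamma(t)^\T x},
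\]
where $A,b,\gamma$ have Lipschitz derivatives, $1+\gamma^\T r_i\ge1/\kappa$ for all $i$, and $A$, $A^{-1}$, $\gamma$ and the first two derivatives of $A,b,\gamma$ have norm at most $\kappa$. It is \emph{affine} if $\gamma=0$.
\end{definition}

\begin{remark}
The leaders entrap a target $p_0(t)$ in the sense of \cite{su} by choosing $b$ so that $p_0=\frac1n\sum_ip_i^*$. The followers need not see the target. No lower bound is placed on any rate, so the formation may also translate or rest.
\end{remark}

Let $e_f$ stack the errors $p_i-p_i^*$ and $v_i-\dot p_i^*$ of the followers. Control laws may be set-valued. A solution is an absolutely continuous trajectory that satisfies \eqref{eq:dyn} with admissible inputs almost everywhere.

\begin{problem}\label{prob}
Given any $\kappa\ge1$, $\bar\Delta\ge0$ and $\mu>0$, find laws $u_i$ depending only on the current values of $\varphi_{ij},\dot\varphi_{ij}$, $j\in\N_i$, and constants $\varepsilon_0,C>0$ with the following property. For all $\kappa$-maneuvers and uncertainties, solutions with $\|e_f(0)\|\le\varepsilon_0$ exist for all $t\ge0$, are free of collisions, and satisfy
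\[
\|e_f(t)\|\le Ce^{-\mu t}\|e_f(0)\|.
\]
The laws may be designed offline from $\mathcal G,r,\kappa,\bar\Delta,\mu$.
\end{problem}

Our negative results concern a much weaker goal and a much larger class of laws.

\begin{definition}\label{def:hold}
In a \emph{causal law}, the admissible inputs of follower $i$ at time $t$ depend on the record over $[0,t]$ of $p_i$, $v_i$ and $\varphi_{ij},\dot\varphi_{ij},v_{ij}$, $j\in\N_i$. The law \emph{holds formations at rest} if, for $\Delta=0$ and every constant affine $2$-maneuver, the constant trajectory $p=p^*$ is a solution and attracts all solutions starting near it.
\end{definition}

A solution of Problem \ref{prob} with $\kappa=2$ holds formations at rest. Laws that push a correctly placed follower away in order to create excitation do not.

\section{Main Methods}
We first identify what a follower can detect without knowing the maneuver. We then build an estimator of the local shape of the maneuver, and the controllers. Everything rests on the identity
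\begin{equation}\label{eq:key}
h_t(y)-h_t(x)=\frac{1+\gamma^\T x}{1+\gamma^\T y}\,Dh_t(x)(y-x),\qquad
Dh_t(x)=A\,\frac{(1+\gamma^\T x)I-x\gamma^\T}{(1+\gamma^\T x)^2},
\end{equation}
which follows by taking a common denominator. It says that a maneuver acts on all the lines of sight of one agent by a single linear map. The determinant of that map is $\det A/(1+\gamma^\T x)^{d+1}$.

\subsection{A condition on the sensing graph}
\begin{definition}[Anchoring]\label{def:anch}
A displacement $\delta\in(\R^d)^\V$ is \emph{unseen} by follower $i$ if there is $M_i\in\R^{d\times d}$ with
\begin{equation}\label{eq:unseen}
\delta_j-\delta_i-M_ir_{ij}\in\spn(r_{ij}),\qquad\forall j\in\N_i.
\end{equation}
A set $S\subseteq\V_f$ is \emph{loose} if some $\delta\neq0$ vanishing outside $S$ is unseen by every $i\in S$. The pair $(\mathcal G,\V_l)$ is \emph{anchored} if no set of followers is loose.
\end{definition}

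These are rank conditions, so they do not depend on which generic $r$ is used.

The basic unseen displacements come from \emph{projective fields} $X(x)=w+Mx+\ell(x)x$, with $\ell$ a linear form. These fields form a space of dimension $d(d+2)$ and satisfy
\begin{equation}\label{eq:field}
X(x)-X(c)-DX(c)(x-c)=\ell(x-c)(x-c).
\end{equation}
Hence $\delta_j=X(r_j)$ is unseen by every follower. Equivalently, a projective field is given by a $(d+1)\times(d+1)$ matrix $N$, modulo multiples of $I$, through $[X(x)^\T,0]^\T\equiv N\tilde x \pmod{\tilde x}$. Its zeros correspond to eigenvectors of $N$. A matrix of this size with $d+2$ eigenvectors in general position is scalar, so a nonzero projective field vanishes at no more than $d+1$ of the $r_j$.

Next we define the cross-ratios. Suppose $|\N_i|\ge d+1$ and fix $j_0,\dots,j_d\in\N_i$. For vectors $z=(z_j)_{j\in\N_i}$, put
\[
Z=[z_{j_1},\dots,z_{j_d}],\qquad \Phi(z)=Z\diag(Z^{-1}z_{j_0}).
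\]
Let $\iota_i(z)$ list the ratios $(\Phi^{-1}z_j)_a/(\Phi^{-1}z_j)_d$ for $a<d$ and $j\in\N_i\setminus\{j_0,\dots,j_d\}$. Replacing each $z_j$ by $\lambda_jGz_j$, with $\lambda_j\ne0$ and $G$ invertible, replaces $\Phi$ by $\lambda_{j_0}G\Phi$ and leaves $\iota_i$ unchanged. Thus
\[
f_i(p):=\iota_i\big((p_{ij})_j\big)=\iota_i\big((\varphi_{ij})_j\big)
\]
is available to follower $i$. By \eqref{eq:key}, it does not change when $h_t$ is applied to all agents. For $|\N_i|\le d+1$ the list $f_i$ is empty.

\begin{lemma}\label{lem:inv}
One has $Df_i(r)\delta=0$ if and only if $\delta$ is unseen by $i$. If $q$ is near $r$ and $f_i(q)=f_i(r)$, then there is $G_i$ near $I$ such that $q_{ij}$ is a positive multiple of $G_ir_{ij}$ for all $j\in\N_i$.
\end{lemma}
\begin{proof}
If $|\N_i|\le d$, the $r_{ij}$ are linearly independent and both claims are immediate. Otherwise let $G(q)=\Phi((q_{ij})_j)\Phi((r_{ij})_j)^{-1}$, so that $G(r)=I$. The vector $q_{ij}$ is always parallel to $G(q)r_{ij}$ for $j=j_0,\dots,j_d$. For any other $j$, it is parallel exactly when its ratios agree with those at $r$. This gives the second claim, with positivity by continuity. The same statement at first order shows that $Df_i(r)\delta=0$ implies \eqref{eq:unseen} with $M_i=DG(r)\delta$. Conversely, \eqref{eq:unseen} says that $(\delta_j-\delta_i)_j$ is tangent to the set $\{(\lambda_jGr_{ij})_j\}$, on which $\iota_i$ is constant.
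\end{proof}

\subsection{Shape estimator using bearing measurements}
For $c\in\R^d$ put $P_c=[I,-c]$, so that $P_c\tilde x=x-c$. The next lemma is a $d$-dimensional form of known facts on resection \cite{hz,buchanan}. We include a proof by Gale duality \cite{ep}.

\begin{lemma}\label{lem:res}
Let $x_1,\dots,x_m$ be generic, $c\in\R^d$, and
$\mathcal P=\{P\in\R^{d\times(d+1)}:P\tilde x_j\in\spn(x_j-c)\ \forall j\}$.
\begin{enumerate}
\item[(a)] If $m=d+2$ and $(x,c)$ is generic, then $\dim\mathcal P=2$, and only multiples of $P_c$ in $\mathcal P$ annihilate $\tilde c$.
\item[(b)] If $m\ge d+3$ and $(x,c)$ is generic, then $\mathcal P=\spn(P_c)$.
\item[(c)] If $m\ge d+4$, then $\mathcal P=\spn(P_c)$ for every $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal D=\{a\in\R^m:\sum_ja_j\tilde x_j=0\}$. It has dimension $m-d-1$, and each of its nonzero elements has at least $d+2$ nonzero entries. Given $\lambda\in\R^m$, a matrix with $P\tilde x_j=\lambda_j(x_j-c)$ for all $j$ exists if and only if
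\begin{equation}\label{eq:gale}
\textstyle\sum_j\lambda_ja_j\tilde x_j\in\spn(\tilde c),\qquad\forall a\in\mathcal D.
\end{equation}
If $\lambda$ is constant on $d+1$ indices, then $P\in\spn(P_c)$.

(a) Here $\mathcal D$ is spanned by a vector without zero entries, so \eqref{eq:gale} has a two-dimensional space of solutions $\lambda$. If $P\tilde c=0$, then $P=MP_c$. The $d+2$ vectors $x_j-c$ are then eigenvectors of $M$ in general position, so $M$ is scalar.

(b) We may take $m=d+3$. Suppose $P\in\mathcal P\setminus\spn(P_c)$. By \eqref{eq:gale}, the space $\mathcal D'=\{a\in\mathcal D:\lambda a\in\mathcal D\}$ has codimension at most one in $\mathcal D$, so it contains some $a\ne0$. Since $\lambda$ is not constant on the support of $a$, the vectors $a$ and $a'=\lambda a$ form a basis of $\mathcal D$. No nonzero element of $\mathcal D$ has two zero entries, hence
\begin{equation}\label{eq:distinct}
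a_ja_k(\lambda_j-\lambda_k)\ne0\qquad(j\ne k).
\end{equation}
So far $c$ was arbitrary. By \eqref{eq:distinct}, $\lambda^2a\notin\mathcal D$. Applying \eqref{eq:gale} to $a'$ then shows that $\tilde c$ is proportional to the nonzero vector $\sum_j(a_j'^2/a_j)\tilde x_j$. Replacing $a'$ by $\alpha a'+\beta a$ multiplies this vector by $\alpha^2$. Its direction therefore depends only on the point $[a]$ of the projective line of $\mathcal D$. Thus $c$ lies on an algebraic curve defined over $\mathbb Q(x)$, which contradicts genericity because $d\ge2$.

(c) We may take $m=d+4$. Suppose $P\in\mathcal P\setminus\spn(P_c)$. Applying \eqref{eq:distinct} to subsets of $d+3$ points shows that the $\lambda_j$ are distinct. The space $\{a\in\mathcal D':\lambda a\in\mathcal D'\}$ has codimension at most two in $\mathcal D$, so it contains some $a\ne0$. Then $a,\lambda a,\lambda^2a$ is a basis of $\mathcal D$. Hence the $m$ rows of a basis matrix of $\mathcal D$ lie on a conic.

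This fails for generic $x$. Indeed, take $m\ge6$ vectors of $\R^3$ in general position and on no conic, and rescale them to have sum zero. They are the rows of a basis matrix of $\mathcal D$ for some affinely spanning configuration, and lying on no conic is a Zariski-open condition defined over $\mathbb Q$.
\end{proof}

If $\delta$ vanishes on $\N_i$, then \eqref{eq:unseen} says that the matrix given by $P\tilde x=\delta_i+M_i(x-r_i)$ belongs to $\mathcal P$, for $c=r_i$ and the points $r_j$, $j\in\N_i$. By (a) and (b), adding auxiliary generic points if $|\N_i|<d+2$, we obtain
\begin{equation}\label{eq:single}
\{i\}\text{ is not loose}\iff|\N_i|\ge d+3.
\end{equation}

The estimator of follower $i$ is the matrix $\hat P_i=[\hat G_i,\hat g_i]$, with $\hat G_i\in\R^{d\times d}$, defined by
\begin{equation}\label{eq:est}
\hat P_i=\arg\min_{\|P\|_F=1}\sum_{j\in\N_i}\big\|(I-\varphi_{ij}\varphi_{ij}^\T)P\tilde r_j\big\|^2,
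\qquad \sum_{j\in\N_i}\varphi_{ij}^\T\hat P_i\tilde r_j>0.
\end{equation}
This is an eigenvector computation, and the inequality fixes the sign. Suppose that each $\varphi_{ij}$ is a positive multiple of $G(r_j-c)$ for an invertible $G$, and that Lemma \ref{lem:res}(b) or (c) applies. Then the least eigenvalue is zero and simple, so $\hat P_i$ is smooth near these bearings, and
\begin{equation}\label{eq:exact}
\hat P_i=GP_c/\|GP_c\|_F.
\end{equation}

\subsection{Estimation-based controllers}
Each follower compresses its cross-ratio errors to $d$ numbers,
\[
y_i=K_i\big(f_i(p)-f_i(r)\big)\in\R^d,
\]
with $K_i$ constant. Let $J$ be the Jacobian at $r$ of $(y_i)_{i\in\V_f}$ with respect to the followers' positions. The subscript $<i$ denotes the followers with index less than $i$.

\begin{lemma}\label{lem:rado}
If $(\mathcal G,\V_l)$ is anchored, the $K_i$ can be chosen so that all leading block principal submatrices of $J$ are invertible and
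\[
\Sigma_i:=J_{ii}-J_{i,<i}J_{<i,<i}^{-1}J_{<i,i}=I,\qquad\forall i\in\V_f.
\]
\end{lemma}
\begin{proof}
Rado's theorem \cite{rado} states that finitely many subspaces have linearly independent representatives if every $s$ of them span a space of dimension at least $s$. Fix $S\subseteq\V_f$. For $i\in S$, let $W_i$ be the row space of $Df_i(r)$ restricted to the columns of $S$. No $S'\subseteq S$ is loose, so Lemma \ref{lem:inv} gives $\dim\sum_{i\in S'}W_i\ge d|S'|$. Apply Rado's theorem with each $W_i$ repeated $d$ times. It follows that $\det J_{SS}$ is a nonzero polynomial in the $K_i$. Almost every choice therefore makes all these determinants nonzero. Replacing $K_i$ by $\Sigma_i^{-1}K_i$ normalizes $\Sigma_i$ and does not change the other Schur complements.
\end{proof}

The controller for an anchored graph is
\begin{equation}\label{eq:law}
u_i\in-k_i\hat G_i\sgn(\sigma_i),\qquad \sigma_i=\dot y_i+\mu y_i,
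\end{equation}
where $\dot y_i$ is computed from the bearing rates by the chain rule. It satisfies $\|u_i\|\le k_i$.

For global tracking we use the position estimate $\hat\xi_i=-\hat G_i^{-1}\hat g_i$ and the controller
\begin{equation}\label{eq:glaw}
u_i\in-k_p\sgn\big(\hat G_i(\hat\xi_i-r_i)\big)-k_v\sgn\big(\hat G_i\dot{\hat\xi}_i\big)-v_i.
\end{equation}
In both laws a term is set to zero where its formula is undefined.

\begin{remark}
An orthogonal change of follower $i$'s frame leaves $y_i$ and $\hat\xi_i$ unchanged and multiplies $\hat G_i$ by the same matrix. Both laws can therefore be evaluated in private frames, even rotating ones.
\end{remark}

\section{Stability Analysis}
We begin with the sufficiency of anchoring.

\begin{theorem}\label{thm:track}
If $(\mathcal G,\V_l)$ is anchored, then for all $\kappa,\bar\Delta,\mu$ there are gains $k_i$ for which \eqref{eq:law}, with the $K_i$ of Lemma \ref{lem:rado}, solves Problem \ref{prob}.
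\end{theorem}
\begin{proof}
Put $\xi_i=h_t^{-1}(p_i)$ and $G_i=Dh_t(\xi_i)$. The leaders have $\xi_i=r_i$. We work in the region
\[
\Omega=\{\|\xi-r\|<\varepsilon,\ \|\dot\xi\|<1\},
\]
where $\varepsilon$ is small and independent of the maneuver and the gains. In $\Omega$ the agents are distinct, and the $G_i$ lie in a fixed compact set of invertible matrices. The norms $\|e_f\|$ and $\|\xi-r\|+\|\dot\xi\|$ are uniformly equivalent there, and a uniformly small $e_f$ corresponds to a state in $\Omega$. Differentiating $p_i=h_t(\xi_i)$ twice gives
\begin{equation}\label{eq:xi}
\ddot\xi_i=G_i^{-1}u_i+w_i,
\end{equation}
with $w_i$ bounded in terms of $r,\kappa,\bar\Delta$.

By \eqref{eq:key}, $\varphi_{ij}$ is a positive multiple of $G_i\xi_{ij}$. This has two consequences. First, $y_i=K_i(f_i(\xi)-f_i(r))$ is a function of $\xi$ alone. Its Jacobian $J(\xi)$ in the follower coordinates $\xi_f$ is invertible, so $\|y\|+\|\dot y\|$ is also equivalent to $\|e_f\|$. Second, by \eqref{eq:single}, \eqref{eq:exact} and compactness, $G_i^{-1}\hat G_i=s_iI+O(\varepsilon)$, where the scalars $s_i$ are bounded and at least some $s_0>0$. Let $\Sigma_i(\xi)$ be the Schur complements of $J(\xi)$. We fix $\varepsilon$ so that
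\begin{equation}\label{eq:pos}
z^\T\Sigma_i(\xi)G_i^{-1}\hat G_iz\ge\tfrac12s_0\|z\|^2,\qquad\forall z\in\R^d.
\end{equation}
In $\Omega$ the closed loop is measurable in time and upper semicontinuous in the state, with compact convex values. Solutions therefore exist until they leave $\Omega$ \cite{filippov}. The estimates below hold up to that time.

We have $\dot\sigma=J(\xi)\ddot\xi_f+w'$, with $w'$ bounded independently of the gains. Suppose that $\sigma_j=0$ for all followers $j<i$ from some time on. Then $\dot\sigma_{<i}=0$ almost everywhere, and we can solve these equations for $\ddot\xi_{<i}$. Substituting into the equation for $\sigma_i$ gives
\[
\dot\sigma_i=\Sigma_i(\xi)\ddot\xi_i+\sum_{j>i}B_{ij}(\xi)\ddot\xi_j+w_i'',
\]
where $B_{ij}$ and $w_i''$ are bounded independently of the gains. By \eqref{eq:xi} and \eqref{eq:pos}, wherever $\sigma_i\neq0$,
\[
\frac{d}{dt}\|\sigma_i\|\le-\tfrac12s_0k_i+C_0\Big(1+\sum_{j>i}k_j\Big),
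\]
with $C_0$ independent of the gains. Choose the gains from the last follower to the first so that each right-hand side is at most $-1$. Thus, if $\sigma_{<i}$ vanishes from time $\tau$ on, then $\sigma_i$ vanishes from time $\tau+\|\sigma_i(\tau)\|$ on. For the first follower this applies with $\tau=0$.

With the gains fixed, $\|\dot\sigma\|\le C_1$ in $\Omega$, so $\|\sigma(\tau)\|\le\|\sigma(0)\|+C_1\tau$. By induction, $\sigma$ vanishes from time $C_2\|\sigma(0)\|$ on, and $\|\sigma\|\le C_3\|\sigma(0)\|$ before that. For small $\varepsilon_0$ this time is at most one. The equation $\dot y=-\mu y+\sigma$ now yields
\[
\|y(t)\|+\|\dot y(t)\|\le C_4e^{-\mu t}\big(\|y(0)\|+\|\dot y(0)\|\big).
\]
If $\varepsilon_0$ is small enough, the solution never leaves $\Omega$, and the claim follows.
\end{proof}

Memory and velocity measurements cannot compensate for a loose set.

\begin{theorem}\label{thm:nec}
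If $S$ is loose, no causal law holds formations at rest when the leader set is $\V\setminus S$. In particular, with at most $d+1$ leaders, no causal law on any graph holds formations at rest. Moreover, the following are equivalent:
\begin{enumerate}
\item $(\mathcal G,\V_l)$ is anchored;
\item Problem \ref{prob} is solvable for every leader set containing $\V_l$;
\item for every leader set containing $\V_l$, some causal law holds formations at rest.
\end{enumerate}
\end{theorem}
\begin{proof}
Keep $q_j=r_j$ for $j\notin S$ and consider the map $q_S\mapsto(f_i(q))_{i\in S}$. By Lemma \ref{lem:inv}, its Jacobian at $r$ has a nonzero kernel. Since $r$ is generic, the rank is constant near $r$, as in \cite{ar}. The constant rank theorem gives configurations $q\ne r$, arbitrarily near $r$, with $f_i(q)=f_i(r)$ for all $i\in S$.

Suppose a law holds formations at rest. Fix $i\in S$, take $G_i$ from Lemma \ref{lem:inv}, and consider the constant affine $2$-maneuver $p_j^*=q_i+G_ir_{ij}$. Its constant trajectory is a solution, so the input $0$ is admissible for $i$ along it at almost all times. Along the constant trajectory $q$, follower $i$ has exactly the same record. This holds for each $i\in S$, with its own $G_i$. Hence $q$ is a constant solution when the leaders rest at their nominal positions. This contradicts the attractivity of $r$.

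If $|\V_l|\le d+1$, vanishing at the leaders imposes at most $d(d+1)<d(d+2)$ conditions on a projective field. So some nonzero projective field vanishes there. It cannot vanish at all $n\ge d+2$ points, and therefore $\V_f$ is loose.

Anchoring is preserved when the leader set is enlarged, so Theorem \ref{thm:track} gives $1\Rightarrow2$. The implication $2\Rightarrow3$ was noted after Definition \ref{def:hold}, and $3\Rightarrow1$ is the first assertion.
\end{proof}

We next show that connectivity alone implies anchoring. For $S\subseteq\V_f$ let $\partial S=\bigcup_{i\in S}\N_i\setminus S$. Call $(\mathcal G,\V_l)$ \emph{$k$-reachable} if $|\partial S|\ge k$ for all nonempty $S\subseteq\V_f$. By Menger's theorem, this means that each follower has $k$ directed paths to distinct leaders, disjoint except at their start. A $k$-connected undirected graph with at least $k$ leaders is an example.

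\begin{theorem}\label{thm:conn}
Every $(9d+2)$-reachable pair $(\mathcal G,\V_l)$ is anchored.
\end{theorem}
\begin{proof}
Put $k=9d+2$.

\emph{Step 1: reduction to two components.}
Let $\pi:\R^d\to\R^2$ be the projection onto the first two coordinates. For $\V_l\subseteq T\subseteq\V$, let $\K(T)$ be the space of $\eta\in(\R^2)^T$ that vanish on the leaders and have the following property. For each follower $i\in T$ there is an affine map $F_i:\R^d\to\R^2$ with
\begin{equation}\label{eq:shadow}
F_i(r_i)=\eta_i,\qquad\big(\eta_j-F_i(r_j)\big)\wedge\pi r_{ij}=0,\quad\forall j\in\N_i\cap T.
\end{equation}
Suppose $S$ is loose, with displacement $\delta$. Declare all agents outside $S$ to be leaders, which preserves $k$-reachability. Permute the coordinates so that $\pi\delta\ne0$. Then $\pi\delta\in\K(\V)$, with $F_i(x)=\pi(\delta_i+M_i(x-r_i))$. It thus suffices to prove $\K(\V)=0$ for all $k$-reachable pairs.

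\emph{Step 2: dimension counts.}
We use one consequence of genericity repeatedly. If an $m$-dimensional space of polynomials has a basis with coefficients in a field over which $b$ given points are algebraically independent, then evaluation at these points has rank $\min(m,b)$.

For an affine $F$ and $c\in\R^d$, put $Q_c[F](x)=F(x)\wedge\pi(x-c)$. This polynomial is zero only if $F$ is a constant multiple of $\pi(x-c)$. So, for fixed $c$, these polynomials form a space of dimension $2d+1$. Each determines $F(c)$, and those with $F(c)=0$ form a subspace of dimension $2d-1$. The edge equations in \eqref{eq:shadow} prescribe the values of $Q_i:=Q_{r_i}[F_i]$ at the neighbors of $i$. Consequently:
\begin{enumerate}
\item[(F1)] The values of $\eta$ at $2d+1$ neighbors of $i$ determine $Q_i$ and $\eta_i$. Its values at $i$ and at $2d-1$ neighbors also determine $Q_i$.
\item[(F2)] Let $j\notin T$ have $b$ neighbors in $T$. The restriction map $\rho:\K(T\cup\{j\})\to\K(T)$ has a kernel of dimension at most $2$. This dimension is at most $1$ if $b=2d$, and is $0$ if $b\ge2d+1$.
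\end{enumerate}
Call a map $X(x)=F(x)+\ell(x)\pi x$, with $F$ affine and $\ell$ a linear form, \emph{simple}. Each component of a simple map ranges over a space of dimension $2d+1$. Also, $X(x)-\ell(x-c)\pi(x-c)$ is affine, equals $X(c)$ at $c$, and has the same wedge with $\pi(x-c)$ as $X(x)$. With (F1) this gives:
\begin{enumerate}
\item[(F3)] Two simple maps that agree at $2d+1$ of the $r_j$ are equal. If $\eta_j=X(r_j)$ at $2d+1$ neighbors of $i$, with $X$ simple, then $\eta_i=X(r_i)$.
\end{enumerate}

\emph{Step 3: a minimal counterexample.}
Take a $k$-reachable pair with $\K(\V)\neq0$ and with as few followers as possible. Fix $0\ne\eta\in\K(\V)$ and its polynomials $Q_i$. Call a set of agents \emph{coherent} if $\eta$ agrees on it with a simple map. Say that follower $i$ \emph{fits} $X$ if $Q_i(x)=X(x)\wedge\pi(x-r_i)$ identically. We claim that each follower $j$ is of one of two types:
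\begin{enumerate}
\item[(A)] $\N_j$ is not coherent;
\item[(B)] $\eta$ agrees on $\N_j$ with a simple map $X$, and some follower $i$ that sees $j$ does not fit $X$.
\end{enumerate}
Otherwise $\eta$ agrees with $X$ on $\N_j$, and all followers $i$ that see $j$ fit $X$. Delete $j$, and add $\N_j\setminus\{i\}$ to the neighbors of each such $i$. The restriction of $\eta$ satisfies the new edge equations, and it is nonzero by (F2). The new boundary of a set $S$ is the old $\partial S$ if no member of $S$ saw $j$, and the old $\partial(S\cup\{j\})$ otherwise. This gives a smaller counterexample, proving the claim.

\emph{Step 4: two cases in which $\rho$ is not onto.}
Let $j\notin T$. We show that $\rho$ is not onto if either
\begin{enumerate}
\item[(A$'$)] $\N_j\cap T$ has at least $3d$ elements and is not coherent, or
\item[(B$'$)] $j$ is of type (B), and $T$ contains the follower $i$ named there, $2d-1$ neighbors of $i$, and $2d+1$ neighbors of $j$.
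\end{enumerate}
Suppose $\rho$ is onto. The rank of $\rho$ is the same for all generic configurations, and $\K(T)$ does not involve $r_j$. Hence $\eta|_T$ still extends to $j$ when $r_j$ is replaced by any $c$ that keeps the configuration generic. Such points $c$ are dense in $\R^d$.

In case (A$'$), let $\mathcal Q$ be the span of $1,x_a,x_1x_a,x_2x_a$ for $1\le a\le d$. It has dimension $3d$ and contains every $Q_c[F]$. For each of our points $c$ there is $Q^c\in\mathcal Q$ with $Q^c(c)=0$ and
\[
Q^c(r_l)=\eta_l\wedge\pi r_l-\eta_l\wedge\pi c,\qquad\forall l\in\N_j\cap T.
\]
Evaluation on $\N_j\cap T$ is injective on $\mathcal Q$, and the right-hand side is affine in $\pi c$. Therefore $Q^c=Q-Y\wedge\pi c$ for fixed $Q\in\mathcal Q$ and $Y\in\mathcal Q^2$ with $Y(r_l)=\eta_l$. From $Q^c(c)=0$ and density we get $Q(x)=Y(x)\wedge\pi x$ identically. The cubic terms must cancel, so the quadratic part of $Y$ has the form $\ell(x)\pi x$. Thus $Y$ is simple and $\N_j\cap T$ is coherent, a contradiction.

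In case (B$'$), the extension takes the value $X(c)$ at $j$ by (F3), and $Q_i$ is unchanged by (F1). The equation of the edge from $i$ to $j$ gives $Q_i(c)=X(c)\wedge\pi(c-r_i)$. By density $i$ fits $X$, a contradiction.

\emph{Step 5: a random order.}
Order $\V$ uniformly at random. For a follower $j$, let $T_j$ consist of the leaders and the agents preceding $j$, and let $\rho_j$ be the restriction map for $T=T_j$. Since $\K(\V_l)=0$, telescoping gives
\begin{equation}\label{eq:tele}
\dim\K(\V)=\sum_{j\in\V_f}\big(\dim\ker\rho_j-\dim\operatorname{coker}\rho_j\big).
\end{equation}
Fix $j$ and let $m=|\N_j|\ge k$. The number $b$ of neighbors preceding $j$ is uniform on $\{0,\dots,m\}$. By (F2),
\begin{equation}\label{eq:ker}
\mathbb E\dim\ker\rho_j\le\frac{4d+1}{k+1}.
\end{equation}

Let $j$ be of type (A) and let $b\ge3d$. Then at least $\binom{m-1}{b-1}$ of the $b$-subsets of $\N_j$ are incoherent; compare \cite[Lemma 2.5]{villanyi}. To see this, fix $o\in\N_j$ and let $B$ be a $(b-1)$-subset of $\N_j\setminus\{o\}$. If $B\cup\{o\}$ is incoherent, assign this set to $B$. Otherwise $\eta$ agrees on it with a simple map $X_B$. Choose $l\in\N_j$ with $\eta_l\ne X_B(r_l)$ and assign $B\cup\{l\}$, which omits $o$ and is incoherent by (F3). Suppose two sets $B\ne B'$ receive the same set of this second kind. Then $X_B$ and $X_{B'}$ agree on the $b-1\ge2d+1$ agents of $(B\cap B')\cup\{o\}$, so they are equal. This contradicts $l\in B'$. The assignment is therefore injective, and
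\[
\mathbb P(\mathrm A')\ge\sum_{b=3d}^m\frac1{m+1}\cdot\frac bm\ge\frac12-\frac{9d^2-3d}{2k(k+1)}.
\]

Let $j$ be of type (B). If a set $W$ of size $w$ contains $i$ but not $j$, the probability that $i$ precedes $j$ while at most $s\le w$ members of $W$ precede $j$ is $s(s+1)/(2w(w+1))$. Apply this to $(\N_i\setminus\{j\})\cup\{i\}$ with $s=2d-1$, and to $\N_j\cup\{i\}$ with $s=2d+1$. Both sets have at least $k$ elements, so
\[
\mathbb P(\mathrm B')\ge\frac12-\frac{8d^2+4d+2}{2k(k+1)}.
\]

Both numerators are at most $k(d+1)=9d^2+11d+2$. For either type, Step 4 gives
\[
\mathbb E\dim\operatorname{coker}\rho_j\ge\frac12-\frac{d+1}{2(k+1)}=\frac{4d+1}{k+1}.
\]
With \eqref{eq:tele} and \eqref{eq:ker}, this yields $\dim\K(\V)\le0$, a contradiction.
\end{proof}

Finally, on layered graphs the restriction on the initial state can be removed. Here the agents are points that may pass through one another, and solutions are understood in the sense of Filippov \cite{filippov}.

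\begin{theorem}\label{thm:glob}
Suppose the followers can be ordered so that each sees at least $d+4$ agents that are leaders or earlier followers, and let it use only these agents in \eqref{eq:est}. Put
\[
\bar w=\bar\Delta+2\kappa(1+\max_i\|r_i\|),\qquad k_v=\bar w+1,\qquad k_p=2(1+\kappa^2)k_v+1.
\]
Under \eqref{eq:glaw}, for every affine $\kappa$-maneuver, every uncertainty and every initial state, solutions exist for all $t\geq0$, and each satisfies $e_f=0$ after a finite time.
\end{theorem}
\begin{proof}
The closed loop is linear up to bounded measurable terms, so solutions exist for all time. We argue by induction along the order. Suppose the neighbors used by $i$ follow their desired trajectories from some time on. Put
\[
e=p_i-p_i^*,\qquad z=\dot e+e,\qquad \xi_i=A^{-1}(p_i-b),\qquad E=I+\dot AA^{-1}.
\]
Away from collisions, Lemma \ref{lem:res}(c) and \eqref{eq:exact} show that the estimator is smooth, that $\hat\xi_i=\xi_i$, and that $\hat G_i$ is a positive multiple of $A$. Since $A(\xi_i-r_i)=e$ and $A\dot\xi_i=z-Ee$,
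\begin{equation}\label{eq:tw}
\dot e=z-e,\qquad\dot z=-k_pa_1-k_va_2+w,\qquad a_1\in\sgn(e),\quad a_2\in\sgn(z-Ee),
\end{equation}
where $w=\Delta_i-\ddot p_i^*-\dot p_i^*$ satisfies $\|w\|\le\bar w$.

The inclusion \eqref{eq:tw} also holds at almost all times at which $p_i=p_j$ for a neighbor $j$. At such a state, the terms of \eqref{eq:est} from the other neighbors have kernel $\spn(AP_{r_j})$ by Lemma \ref{lem:res}(b). The term of $j$ vanishes on this kernel for every value of $\varphi_{ij}$. So $\hat P_i$ extends continuously to this state, and the first control term is as stated. Moreover $\dot\xi_i=0$ almost everywhere on $\{t:\xi_i=r_j\}$, and there $\sgn(z-Ee)$ is the whole unit ball.

Let $W=k_p\|e\|+\frac12\|z\|^2$. Almost everywhere, $\frac d{dt}\|e\|=a_1^\T\dot e$, and
\[
z^\T a_2\ge\|z-Ee\|-\|Ee\|\ge\|z\|-2(1+\kappa^2)\|e\|.
\]
Hence
\[
\dot W=-k_p\|e\|-k_vz^\T a_2+z^\T w\le-\|e\|-\|z\|.
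\]
So $W\le\frac12$, and thus $\|z\|\le1$, from some finite time on. From then on, since $k_p-k_v-\bar w\ge2$,
\[
\frac d{dt}(e^\T z)\le\|z\|^2+\|e\|\|z\|-(k_p-k_v-\bar w)\|e\|\le\|z\|^2-\|e\|.
\]
The function $U=W^{3/2}+\frac12e^\T z$ lies between $\frac12W^{3/2}$ and $\frac32W^{3/2}$. Using $\frac32W^{1/2}\ge\|z\|$, we find
\[
\dot U\le-\tfrac12\big(\|z\|^2+\|e\|\big)\le-\frac W{2k_p}\le-\frac{(2U/3)^{2/3}}{2k_p}.
\]
Therefore $U$ reaches zero in finite time and stays there. This completes the induction.
\end{proof}

\section{Examples}
\subsection{Formations with the fewest leaders and neighbors}
By Theorem \ref{thm:nec} and \eqref{eq:single}, an anchored pair has at least $d+2$ leaders, and each follower has at least $d+3$ neighbors. Both bounds are attained together.

\begin{proposition}\label{prop:min}
Let $n\ge d+4$ and $|\V_l|=d+2$. Let two followers $i,j$ see each other and all the leaders, and let each further follower see any $d+3$ agents introduced before it. Then $(\mathcal G,\V_l)$ is anchored.
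\end{proposition}
\begin{proof}
Let $\delta$ vanish outside $S\subseteq\V_f$ and be unseen by all members of $S$. It suffices to show $\delta_i=\delta_j=0$, since \eqref{eq:single} then handles the other followers in turn. If $S$ does not contain both $i$ and $j$, this too follows from \eqref{eq:single}. So let $i,j\in S$.

Choose a basis of $\R^{d+1}$ in which the leaders' vectors $\tilde r_l$ are multiples of the coordinate vectors and of the all-ones vector $\mathbf 1$. Let $a$ and $b$ be the coordinates of $\tilde r_i$ and $\tilde r_j$, and let $X_a$ be the projective field of $\diag(a)$. It vanishes at $d+1$ of the leaders. At the remaining leader it is parallel to the line to $r_i$, because $\diag(a)\mathbf 1=a$. Also $X_a(r_i)\ne0$. By \eqref{eq:field} and Lemma \ref{lem:res}(a), the linearization of $X_a$ at $r_i$ and the matrix $P_{r_i}$ span the space $\mathcal P$ of the leaders with $c=r_i$. So for some $\alpha$,
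\[
\delta_i=\alpha X_a(r_i),\qquad \delta_j-\alpha X_a(r_j)\in\spn(r_{ij}).
\]
The same holds with $i,j$ exchanged, for $X_b$ and some $\beta$. In our basis these relations give
\[
\beta b^2-\alpha ab\in\spn(a,b),\qquad\alpha a^2-\beta ab\in\spn(a,b).
\]
Let $[z]$ be the determinant of the first three coordinates of $a,b,z$. Then $\beta[b^2]=\alpha[ab]$ and $\alpha[a^2]=\beta[ab]$. The polynomial $[a^2][b^2]-[ab]^2$ is homogeneous in each of $a$ and $b$. It equals $-1$ when their first three coordinates are $(1,0,1)$ and $(0,1,1)$. Hence it is nonzero at generic points, and $\alpha=\beta=0$.
\end{proof}

Thus four leaders suffice in the plane and five in space. The failure of three planar leaders can be seen directly. In affine coordinates that place them at $(0,0)$, $(1,0)$ and $(0,1)$, the maps
\[
(x_1,x_2)\mapsto\frac{\big((1+s)x_1,\ x_2\big)}{1+sx_1}
\]
fix all three and, for small $s\ne0$, displace the followers. By \eqref{eq:key}, each follower still sees the bearings of a correct affine formation.

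\subsection{Well-connected graphs on which no law works}
The next example shows that Theorem \ref{thm:conn} is optimal up to a constant factor. It also shows that the $d+1$ paths that suffice with relative positions do not suffice with bearings.

\begin{proposition}\label{prop:low}
For $k=\max(7,d+3)$ there is a $k$-reachable pair on which no causal law holds formations at rest.
\end{proposition}
\begin{proof}
Take $k$ followers that all see one another, and let each follower $i$ also see its own leader $l(i)$. Then $|\partial S|=k$ for every nonempty $S\subseteq\V_f$. The requirements $X(r_{l(i)})\in\spn(r_{l(i)}-r_i)$ impose $k(d-1)<d(d+2)$ linear conditions on a projective field, so some $X\ne0$ satisfies them. Put $\delta_i=X(r_i)$ on the followers and $\delta=0$ on the leaders. By \eqref{eq:field}, $\delta$ is unseen by every follower. It is nonzero since $k\ge d+2$. So $\V_f$ is loose, and Theorem \ref{thm:nec} applies.
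\end{proof}

\section{Conclusion}
For generic formations, unknown bounded and uniformly nonsingular affine maneuvers can be tracked locally from bearings and their rates, with no excitation and no communication. Compared with relative position sensing, the minimum number of leaders rises by exactly one, and projective maneuvers become available as well. Anchoring characterizes solvability for a leader set together with its enlargements, and connectivity linear in the dimension guarantees it.

Some questions remain open. For one fixed leader set, we have shown only that anchoring is sufficient and that $\V_f$ must not be loose. The exact connectivity threshold is unknown; in the plane it lies between $8$ and $20$. Global convergence is proved only for layered graphs, and without collision avoidance. The gains in Theorem \ref{thm:track} are designed centrally and may grow quickly with $n$, and measurement noise has not been analyzed.

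\begin{thebibliography}{99}
\bibitem{lin} Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han. Necessary and sufficient graphical conditions for affine formation control. \emph{IEEE Trans. Automat. Control}, 61(10), 2016.
\bibitem{zhao} S. Zhao. Affine formation maneuver control of multiagent systems. \emph{IEEE Trans. Automat. Control}, 63(12):4140--4155, 2018.
\bibitem{zz} S. Zhao and D. Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. \emph{IEEE Trans. Automat. Control}, 61(5), 2016.
\bibitem{song} Z. Song, L. Liu, and G. Feng. Singular configuration analysis and rigidity margin acquisition for bearing-only formation tracking. arXiv:2612.07041, 2026.
\bibitem{chen} L. Chen, M. Cao, and C. Li. Angle rigidity and its usage to stabilize multiagent formations in 2-D. \emph{IEEE Trans. Automat. Control}, 66(8), 2021.
\bibitem{tang} Z. Tang, R. Cunha, T. Hamel, and C. Silvestre. Relaxed bearing rigidity and bearing formation control under persistence of excitation. \emph{Automatica}, 141, 2022.
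\bibitem{bouazza} T. Bouazza, Z. Tang, S. Berkane, and T. Hamel. Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation. arXiv:2609.19106, 2026.
\bibitem{li} H. Li, Z. Sun, H. Chen, X. Wang, and L. Shen. Bearing-based simultaneous localization and affine formation tracking for fixed-wing unmanned aerial vehicles. arXiv:2306.10749, 2023.
\bibitem{su} H. Su, Z. Yang, S. Zhu, C. Chen, and W. Yu. Bearing-based target entrapping control of multiple uncertain agents with arbitrary maneuvers. arXiv:2310.02086, 2023.
\bibitem{hz} R. Hartley and A. Zisserman. \emph{Multiple View Geometry in Computer Vision}, 2nd ed. Cambridge University Press, 2004.
\bibitem{buchanan} T. Buchanan. The twisted cubic and camera calibration. \emph{Comput. Vision Graphics Image Process.}, 42, 1988.
\bibitem{hendrickx} J. M. Hendrickx, B. D. O. Anderson, J.-C. Delvenne, and V. D. Blondel. Directed graphs for the analysis of rigidity and persistence in autonomous agent systems. \emph{Int. J. Robust Nonlinear Control}, 17, 2007.
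\bibitem{utkin} V. I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.
\bibitem{levant} A. Levant. Sliding order and sliding accuracy in sliding mode control. \emph{Int. J. Control}, 58(6), 1993.
\bibitem{ly} L. Lov\'asz and Y. Yemini. On generic rigidity in the plane. \emph{SIAM J. Algebraic Discrete Methods}, 3(1):91--98, 1982.
\bibitem{villanyi} S. Vill\'anyi. Every $d(d+1)$-connected graph is globally rigid in $\R^d$. arXiv:2312.02028, 2023.
\bibitem{ep} D. Eisenbud and S. Popescu. The projective geometry of the Gale transform. \emph{J. Algebra}, 230, 2000.
\bibitem{rado} R. Rado. A theorem on independence relations. \emph{Quart. J. Math.}, 13, 1942.
\bibitem{filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.
\bibitem{ar} L. Asimow and B. Roth. The rigidity of graphs. \emph{Trans. Amer. Math. Soc.}, 245:279--289, 1978.
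\end{thebibliography}

\end{document}
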